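\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Cov}{Cov}

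\title{The Neural Tangent Hierarchy of Residual Networks:\\
A Short Proof by Symmetry and Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a wide network is governed by the neural tangent hierarchy (NTH). For a residual network (ResNet) of width $m$ and depth $L$ trained on $n$ samples, Li, Luo and Yip~\cite{LLY} bound the kernels of the hierarchy up to time $\sqrt m/(\ln m)^{C'}$, and deduce convergence at width of order $n^3L^2$. We give a short proof of these bounds, with constants independent of the depth. The neurons are exchangeable and training preserves Gaussian concentration, so no coordinate of a relevant vector is much larger than the typical one. This also closes a gap in the original proof. Convergence does not need the hierarchy: a direct argument gives it at width of order $n^2$, up to logarithms and with no factor of $L$.
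\end{abstract}

\section{Introduction}

Sufficiently wide neural networks fit their training data under gradient descent (GD), although the loss is not convex. The usual explanation is that the neural tangent kernel (NTK)~\cite{JGH} hardly moves. Huang and Yau~\cite{HY} described its motion exactly: the derivative of the NTK is given by a kernel of order three, the derivative of that kernel by one of order four, and so on. The equations follow from the chain rule. The difficulty is to show that the kernel of order $r$ has size $m^{1-r/2}$ and keeps this size during training.

Li, Luo and Yip~\cite{LLY} took up this problem for the ResNet of Du et al.~\cite{Du}. In the same setting we prove the following.
\begin{itemize}
\item The kernel of order $r$ is $O((\ln m)^Cm^{1-r/2})$ up to time $\sqrt m/(\ln m)^{C'}$ (Theorem~\ref{thm:nth}). This is the main theorem of~\cite{LLY}. The slow variation of the output-layer kernel follows, without the factor $L^2$ allowed there (Theorem~\ref{thm:slow}).
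\item If $m\ge(n/\lambda_0)^{2+\delta}$, the loss decays at least as fast as $\exp(-\lambda_0t/n)$ for all $t\ge0$ (Corollary~\ref{cor:conv}). Here $\lambda_0$ is the eigenvalue used in~\cite{LLY}, where accuracy $\epsilon$ requires $m=\Omega((n/\lambda_0)^{3+\delta}L^2\ln^2(1/\epsilon))$.
\end{itemize}

Each kernel is an average of coordinatewise products of vectors, so one needs $\ell^\infty$ bounds, whereas operator norms give only $\ell^2$ bounds. We pass from $\ell^2$ to $\ell^\infty$ by one short lemma (Lemma~\ref{lem:sym}). It makes no use of independence between a weight matrix and the vector that it multiplies. Hence the same induction works at initialization and during training, and there is no need to expand the kernels or count their terms.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and compares them with~\cite{LLY}. Section~\ref{sec:tech} derives the main theorem from three propositions, and Section~\ref{sec:disc} lists open questions. The appendices contain the remaining proofs.

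\section{Related Works}\label{sec:related}

Huang and Yau~\cite{HY} treat fully connected networks of fixed depth, up to times slightly below $\sqrt m$ on the polynomial scale. They obtain $\ell^\infty$ bounds from tensor programs at time zero and from a differential inequality of high order afterwards. Dyer and Gur-Ari~\cite{DG} study the same scalings with Feynman diagrams. Entrywise bounds for general first-order iterations are proved in~\cite{Han} by leaving out rows and columns.

In~\cite[Appendix A.3]{LLY} the $\ell^\infty$ bounds rest on the assertion that an $m\times m$ standard Gaussian matrix satisfies $\sup_{\|v\|_2=1}\|Wv\|_\infty\le(\ln m)^C$. This supremum is the largest Euclidean norm of a row, which is about $\sqrt m$. The bound holds for a fixed $v$, but it is applied to vectors that depend on $W$. Lemma~\ref{lem:sym} takes its place here. All our comments refer to the arXiv version of July 2020.

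Several of our steps adapt known ideas. Closing a set of expressions under differentiation is the method of~\cite{HY,LLY}. Liu, Zhu and Belkin~\cite{LZB} showed that the $\ell^\infty$ norm of the back-propagated vectors controls the Hessian. Stability of GD through weak convexity appears in~\cite{RR}. The layerwise concentration of Gram matrices follows~\cite{Du}. The covariance recursion in Appendix~\ref{app:eig} and the deduction of Theorem~\ref{thm:slow} from the fourth-order bound follow~\cite{LLY}. Exchangeability and Gaussian concentration are standard tools; our contribution is to combine them along the flow.

The convergence proof adapts Nguyen's idea~\cite{Ng} of following only the least singular value of the last hidden layer, together with the path-length bound under a Polyak--{\L}ojasiewicz inequality~\cite{OS}. We do not claim the best width for residual networks in general. For widths linear in $n$ under other assumptions on the activation, architecture or initialization, see~\cite{Gu,MWSB}.

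\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Parameters and gradients are regarded as vectors. For $u,v\in\R^m$, the coordinatewise product is $u\circ v$, the mean of the coordinates is $\av(v)$, and $\Pi v=\av(v)\one$, where $\one=(1,\dots,1)^\T$. Throughout,
\[
\kappa=\ln m .
\]
We assume $n,L\le m^N$ for an arbitrary fixed $N$, so that union bounds run over polynomially many events, as they do in~\cite{LLY}. The constants $c,C,\varepsilon>0$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on $N$, on $\sigma$ and $c_{\rm res}$ below, and on the fixed parameters $r,q,\delta$ of a statement. They do not depend on $m,n,L$, the input dimension, the data or the time. We take $m$ large in terms of the same quantities.

An event has \emph{high probability} if its probability is at least $1-\exp(-m^\varepsilon)$, as in~\cite{LLY}. We call it \emph{likely} if its probability is at least $1-\exp(-c\kappa^2)$. Both notions survive polynomially many intersections.

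We quote two facts about Gaussian measure. An $m\times m$ standard Gaussian matrix, and hence a standard Gaussian vector in $\R^m$, has norm at most $3\sqrt m$ except with probability $e^{-m/2}$~\cite{DS}. For a standard Gaussian vector $Z$ in any dimension and a Borel set $A$,
\begin{equation}\label{eq:iso}
\Prob(Z\in A)\,\Prob\big(\dist(Z,A)\ge\rho\big)\le e^{-\rho^2/4}\qquad(\rho>0);
\end{equation}
see~\cite{Ma}. Appendix~\ref{app:init} also uses the inequalities of Hoeffding and Bernstein.

\subsection{Problem Setup}

Let $(x_\alpha,y_\alpha)\in\R^d\times\R$, $1\le\alpha\le n$, be the data, and let $L\ge2$. The parameter is $\theta=(W^1,\dots,W^L,a)$, with $W^1\in\R^{m\times d}$, $W^l\in\R^{m\times m}$ for $l\ge2$, and $a\in\R^m$. Fix $c_{\rm res}\in(0,1)$ and put $c_\sigma=1/\E_{u\sim\cN(0,1)}\sigma(u)^2$. Set
\[
\gamma_1=\sqrt{c_\sigma},\qquad\gamma_l=c_{\rm res}/L\quad(l\ge2),\qquad U^l=W^l/\sqrt m .
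\]
Starting from $h^0_\alpha=\sqrt m\,x_\alpha$, the network is
\begin{equation}\label{eq:net}
z^l_\alpha=U^lh^{l-1}_\alpha,\qquad h^l_\alpha=\sum_{k=1}^l\gamma_k\sigma(z^k_\alpha)\quad(1\le l\le L),\qquad f_\alpha=\frac{\ip{a}{h^L_\alpha}}{\sqrt m}.
\end{equation}
Thus $h^l/\sqrt m$ is the layer output $x^{[l]}$ of~\cite{LLY}. Note that $\sum_{l\le L}\gamma_l\lesssim1$. We drop the sample index when it is fixed.

The entries of $\theta_0$ are independent standard Gaussians, and continuous time GD is
\[
\partial_t\theta_t=-\nabla R(\theta_t),\qquad R=\frac1{2n}\sum_\alpha(f_\alpha-y_\alpha)^2 .
\]
Since $\partial_tR=-\|\partial_t\theta_t\|^2$, the loss decreases, and Cauchy--Schwarz gives
\begin{equation}\label{eq:energy}
\|\theta_t-\theta_{t'}\|^2\le|t-t'|\,R(\theta_0).
\end{equation}
In particular the flow exists for all $t\ge0$.

Let $S^l=\diag\sigma'(z^l)$, and let $E^l=I+\gamma_lS^lU^l$, $l\ge2$, be the skip-connection matrices. For $1\le k<l\le L$, the Jacobians of $h^l$ and $z^l$ with respect to $h^k$ are
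\[
J^{l,k}=E^l\cdots E^{k+1},\qquad M^{l,k}=U^lJ^{l-1,k},\qquad\text{with }J^{k,k}=I .
\]
We call $M^{l,k}_\alpha$ and its transpose \emph{propagators} of \emph{length} $l-k$. Telescoping gives
\begin{equation}\label{eq:J}
J^{l,k}=I+\sum_{k<j\le l}\gamma_jS^jM^{j,k}.
\end{equation}
With the back-propagated vectors $b^l=(J^{L,l})^\T a$, the gradient of the output is
\begin{equation}\label{eq:grad}
\nabla_af=\frac{h^L}{\sqrt m},\qquad\nabla_{W^l}f=\frac{\gamma_l}{m}\,S^lb^l(h^{l-1})^\T .
\end{equation}

\subsection{Neural Tangent Kernel}

The NTK and the kernels of higher order are the following functions of $\theta$:
\begin{equation}\label{eq:kernels}
\cK^{(2)}_{\alpha\beta}=\ip{\nabla f_\alpha}{\nabla f_\beta},\qquad
\cK^{(r+1)}_{\alpha_1\dots\alpha_r\beta}=\ip{\nabla\cK^{(r)}_{\alpha_1\dots\alpha_r}}{\nabla f_\beta}.
\end{equation}
The output layer contributes $\cG^{(2)}_{\alpha\beta}=\av(h^L_\alpha\circ h^L_\beta)$ to the NTK, so $\cK^{(2)}\succeq\cG^{(2)}$. This kernel is called $\cG^{[L+1]}$ in~\cite{LLY}. We define $\cG^{(r)}$ from it by the same recursion. A subscript $t$ denotes evaluation at $\theta_t$, and $\|\cdot\|_\infty$ is the largest absolute entry.

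\section{Main Results}\label{sec:main}

\subsection{Activation function and input samples}

\begin{assump}\label{as:basic}
The function $\sigma$ is smooth and not identically zero, and $\sigma^{(j)}$ is bounded for each $j\ge1$. The data satisfy $\|x_\alpha\|=1$ and $|y_\alpha|\le1$.
\end{assump}

This is weaker than in~\cite{LLY}, where one bound serves for all derivatives. The next assumption is needed only for convergence.

\begin{assump}\label{as:nondeg}
No two inputs are parallel, and $\sigma$ is not a polynomial.
\end{assump}

The condition on $\sigma$ enters~\cite{LLY} through the lemmas of its Appendix B. It cannot be dropped: for $\sigma(u)=u$ and $n>d$, all the Gram matrices below are singular.

\subsection{Gram Matrices}

Let $K^0_{\alpha\beta}=\ip{x_\alpha}{x_\beta}$. Given $K^{l-1}$, let $u^l\sim\cN(0,K^{l-1})$ in $\R^n$ and write $Y^l=\gamma_l\sigma(u^l)$. Define $\mu^1=\E Y^1$ and $K^1=\E\,Y^1(Y^1)^\T$, and for $2\le l\le L+1$,
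\begin{equation}\label{eq:gram}
\mu^l=\mu^{l-1}+\E Y^l,\qquad
K^l=K^{l-1}+\E\big[\mu^{l-1}(Y^l)^\T+Y^l(\mu^{l-1})^\T+Y^l(Y^l)^\T\big].
\end{equation}
These are the matrices $\widetilde K^{[1]},\dots,\widetilde K^{[L]},K^{[L+1]}$ of~\cite{LLY}, and $K^L$ is the infinite-width limit of $\cG^{(2)}_0$. Put
\[
\lambda_0=\lambda_{\min}(\Cov Y^1),\qquad\lambda_*=\lambda_{\min}(K^L).
\]
This $\lambda_0$ is the constant chosen in~\cite[Appendix B]{LLY}.

\subsection{Convergence of Gradient Descent}

\begin{thm}\label{thm:nth}
Under Assumption~\ref{as:basic}, continuous time GD satisfies, for all $r\ge2$,
\begin{equation}\label{eq:nth}
\partial_t(f_\alpha-y_\alpha)=-\frac1n\sum_\beta\cK^{(2)}_{\alpha\beta}(f_\beta-y_\beta),\qquad
\partial_t\cK^{(r)}_{\alpha_1\dots\alpha_r}=-\frac1n\sum_\beta\cK^{(r+1)}_{\alpha_1\dots\alpha_r\beta}(f_\beta-y_\beta).
\end{equation}
There is an absolute constant $C'$ such that for each $r\ge3$, with high probability and simultaneously for all $0\le t\le T:=\sqrt m/(\ln m)^{C'}$,
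\[
\|\cK^{(2)}_t\|_\infty\lesssim1,\qquad\|\cK^{(r)}_t\|_\infty+\|\cG^{(r)}_t\|_\infty\lesssim\frac{(\ln m)^C}{m^{r/2-1}} .
\]
The exponent $C$ depends only on $r$.
\end{thm}

\begin{thm}\label{thm:slow}
Under Assumption~\ref{as:basic}, let $\ln m\le s\le\sqrt m$. With probability at least $1-e^{-cs^2}-e^{-m^\varepsilon}$,
\[
\|\partial_t\cG^{(2)}_t\|_\infty\lesssim\frac{s^2\big(1+t(\ln m)^C\big)}{m}\qquad(0\le t\le T).
\]
\end{thm}

\begin{cor}\label{cor:conv}
Under Assumptions~\ref{as:basic} and~\ref{as:nondeg}, we have $\lambda_0>0$, and both $\lambda_*$ and $\lambda_{\min}(K^{L+1})$ exceed $\lambda_0$. If $m\ge C(n/\lambda_*)^2(\ln m)^2$, then with probability at least $1-\exp(-cm\lambda_*^2/n^2)$, for all $t\ge0$,
\[
\lambda_{\min}(\cK^{(2)}_t)\ge\tfrac34\lambda_*,\qquad R(\theta_t)\le R(\theta_0)\exp\Big(-\frac{3\lambda_*t}{2n}\Big).
\]
In particular, for any fixed $\delta>0$ this holds with high probability when $m=\Omega((n/\lambda_0)^{2+\delta})$. The loss then reaches $\epsilon<R(\theta_0)$ by time $(n/\lambda_0)\ln(R(\theta_0)/\epsilon)$.
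\end{cor}

These statements correspond to the three in~\cite[Section 4.3]{LLY}. Theorem~\ref{thm:nth} has the same bounds, time interval and probability as the first. Corollary~\ref{cor:conv} contains the third, whose decay rate is $3\lambda_0/(4n)$. We keep the name ``corollary'', but its proof uses neither theorem.

With $s=(\ln m)^A$, for any fixed $A\ge1$, Theorem~\ref{thm:slow} gives the bound $(1+t)(\ln m)^{C+2A}/m$ of the second statement, with failure probability $\exp(-c(\ln m)^{2A})$. This is larger than the $\exp(-m^\varepsilon)$ stated in~\cite{LLY}, where the Gaussian tail estimate treats a large power of $\ln m$ as $m^\varepsilon$. The difference is unavoidable: Remark~\ref{rmk:sharp} shows that the literal statement fails already at $t=0$.

\section{Technique Overview}\label{sec:tech}

\subsection{Hierarchical Sets of Kernel Expressions}

\begin{defi}
We define increasing sets $\cV_q$ of $\R^m$-valued functions of $\theta$. Let $\cV_0=\{\one,a\}$. For $q\ge1$, the set $\cV_q$ consists of the vectors $\sigma^{(j)}(z^l_\alpha)$ with $0\le j\le q$, and of
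\[
u\circ v,\qquad\Pi v,\qquad Pv,\qquad\sum_{i=0}^Lc_iv_i .
\]
Here $u,v,v_i\in\cV_{q-1}$, $P$ is a propagator, and the $c_i$ are constants with $\sum|c_i|\le2+\sum_{l\le L}\gamma_l$. We call $q$ the \emph{level}.
\end{defi}

A passage through many layers, or a weighted sum over layers, counts as one operation. Thus $h^l_\alpha$ and, by~\eqref{eq:J}, $b^l_\alpha$ have level bounded by an absolute constant. Let $\cD_\beta$ denote differentiation along the vector field $\sqrt m\,\nabla f_\beta$.

\begin{prop}\label{prop:closed}
For each $q$ there is $q'$, depending only on $q$, such that $\cD_\beta\cV_q\subset\cV_{q'}$.
\end{prop}

Since $f_\alpha=\sqrt m\av(a\circ h^L_\alpha)$, definition~\eqref{eq:kernels} reads
\begin{equation}\label{eq:rep}
\begin{aligned}
m^{r/2-1}\cK^{(r)}_{\alpha_1\dots\alpha_r}&=\av\big(\cD_{\alpha_r}\cdots\cD_{\alpha_2}(a\circ h^L_{\alpha_1})\big),\\
m^{r/2-1}\cG^{(r)}_{\alpha_1\dots\alpha_r}&=\av\big(\cD_{\alpha_r}\cdots\cD_{\alpha_3}(h^L_{\alpha_1}\circ h^L_{\alpha_2})\big).
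\end{aligned}
\end{equation}
It therefore suffices to bound $\av(v)$ for $v\in\cV_q$.

\subsection{Symmetry and Concentration}

A permutation matrix $\pi$ acts on parameters by $W^1\mapsto\pi W^1$, $W^l\mapsto\pi W^l\pi^\T$ for $l\ge2$, and $a\mapsto\pi a$. This action is orthogonal and preserves $R$. Hence it commutes with the flow and preserves the law of $\theta_t$. It sends $z^l$ to $\pi z^l$ and a propagator $P$ to $\pi P\pi^\T$, so $v(\pi\theta)=\pi v(\theta)$ for every $v\in\cV_q$.

\begin{defi}
We say that $\theta_t$ is \emph{concentrated} if every Borel set $A$ with $\Prob(\theta_t\in A)\ge\frac12$ satisfies
\[
\Prob\big(\dist(\theta_t,A)\ge\rho\big)\le4e^{-\rho^2/16}\qquad(0<\rho\le m^{1/4}).
\]
\end{defi}

\begin{lem}\label{lem:sym}
Let $\theta_t$ be concentrated, $v\in\cV_q$ and $\Lambda>0$. Suppose that with probability at least $\frac34$, the point $\theta=\theta_t$ satisfies
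\[
\|v(\theta)\|\le\Lambda\sqrt m,\qquad\|v(\tilde\theta)-v(\theta)\|_\infty\le\Lambda\quad\text{whenever }\|\tilde\theta-\theta\|\le\kappa .
\]
Then $\|v(\theta_t)\|_\infty\le3\Lambda$ except with probability $4me^{-\kappa^2/16}$.
\end{lem}

\begin{proof}
Let $G$ be the set of $\theta$ with these two properties. It is closed and permutation invariant, so $\Prob(\theta_t\in G,\ |v_i(\theta_t)|>2\Lambda)$ does not depend on $i$. This probability is at most $\frac14$, because on $G$ at most $m/4$ coordinates exceed $2\Lambda$ in absolute value. Hence $A_i=G\cap\{|v_i|\le2\Lambda\}$ has probability at least $\frac12$. Within distance $\kappa$ of $A_i$ we have $|v_i|\le3\Lambda$. Apply concentration to each $A_i$.
\end{proof}

An induction on the level, using this lemma, gives the following.

\begin{prop}\label{prop:bounds}
For each $q$ there is $p\ge2$, depending only on $q$, with the following property. If $t\le\sqrt m/\kappa^2$, $\theta_t$ is concentrated and $v\in\cV_q$, then it is likely that $\theta=\theta_t$ satisfies
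\begin{equation}\label{eq:good}
\|v(\theta)\|_\infty\le\kappa^p,\qquad\|v(\tilde\theta)-v(\theta)\|\le(\kappa+\|\tilde\theta-\theta\|)^p\quad\text{whenever }\|\tilde\theta-\theta\|\le m^{1/4}.
\end{equation}
\end{prop}

Applied to the vectors $b^l_\alpha$, this bound shows that the flow at most doubles distances to a typical trajectory. That in turn keeps $\theta_t$ concentrated for one more unit of time.

\begin{prop}\label{prop:conc}
There is an absolute constant $C'\ge2$ such that $\theta_t$ is concentrated for every $t\le T=\sqrt m/\kappa^{C'}$.
\end{prop}

The three propositions are proved in Appendix~\ref{app:kernel}.

\subsection{Proof of Theorem~\ref{thm:nth}}

Equations~\eqref{eq:nth} are the chain rule. Let $v$ be one of the vectors averaged in~\eqref{eq:rep}. By Proposition~\ref{prop:closed} its level is bounded in terms of $r$. Let $A$ be the set of $\theta$ satisfying~\eqref{eq:good}, and put $\rho=m^{1/(4p)}$.

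For each integer $0\le j\le T$, Propositions~\ref{prop:bounds} and~\ref{prop:conc} show that $\theta_j$ is concentrated and $\Prob(\theta_j\in A)\ge\frac12$. So with high probability $\dist(\theta_j,A)<\rho$ for all such $j$. By Lemma~\ref{lem:init}, $R(\theta_0)\le\rho^2$ with high probability. Then~\eqref{eq:energy} gives $\dist(\theta_t,A)<2\rho\le m^{1/4}$ for all $t\le T$, and therefore
\[
|\av v(\theta_t)|\le\kappa^p+\frac{(\kappa+2\rho)^p}{\sqrt m}\le\kappa^p+1 .
\]
A union bound over the $n^r$ index tuples proves the bounds of order $r$. Finally $\|\theta_t-\theta_0\|\le\rho\sqrt T\le\sqrt m$, so Lemmas~\ref{lem:det}(i) and~\ref{lem:init} give $\|\nabla f_\alpha(\theta_t)\|\lesssim1$. This bounds $\cK^{(2)}_t$.\qed

\section{Discussion}\label{sec:disc}

The size of the kernels is a consequence of two properties of the law of $\theta_t$: it is invariant under relabelling the neurons, and it is concentrated. The bound $\sum_l\gamma_l\lesssim1$ makes the estimates uniform in the depth. Two questions remain.
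\begin{itemize}
\item Lemma~\ref{lem:stab} limits the time to $\sqrt m$, up to logarithms. We do not know whether the kernel bounds last longer without a lower bound on the least eigenvalue.
\item Discrete and stochastic GD have the same symmetry. Extending the proof to them requires analogues of~\eqref{eq:energy} and Lemma~\ref{lem:stab}.
\end{itemize}

\appendix

\section{Estimates on the Kernel}\label{app:kernel}

When two parameters $\theta,\tilde\theta$ are compared, a tilde denotes evaluation at $\tilde\theta$. We write $\Delta F=\tilde F-F$ and $\rho=\|\Delta\theta\|$. Telescoping the product that defines $M^{l,k}$ gives
\begin{equation}\label{eq:dM}
\Delta M^{l,k}=(\Delta U^l)J^{l-1,k}+\sum_{k<j<l}\gamma_j\tilde M^{l,j}\Big[(\Delta S^j)M^{j,k}+\tilde S^j(\Delta U^j)J^{j-1,k}\Big].
\end{equation}

\subsection{Structure of the Kernel Expressions}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
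Call a vector \emph{admissible} if its level is bounded by an absolute constant. Call a matrix admissible if it and its transpose map each $\cV_q$ into a level depending only on $q$. Propagators are admissible. If $u,v$ are admissible, then so are $\diag u$ and $uv^\T/m$, since $(uv^\T/m)w=u\circ\Pi(v\circ w)$. A bounded number of products, sums, and sums over layers with weights $\gamma_l$ preserves admissibility. Hence $h^l$, $S^l$, $J^{l,k}$ and $b^l$ are admissible for $l\ge1$.

Write $\cD=\cD_\beta$. By~\eqref{eq:grad},
\[
\cD a=h^L_\beta,\qquad\cD U^l=\gamma_lS^l_\beta b^l_\beta(h^{l-1}_\beta)^\T/m .
\]
So $\cD a$ is admissible, and so are $\cD U^l$ and $\zeta^l=(\cD U^l)h^{l-1}_\alpha$ for $l\ge2$. The vector $\zeta^1=\gamma_1\ip{x_\alpha}{x_\beta}S^1_\beta b^1_\beta$ is admissible too. The chain rule gives
\[
\cD z^l_\alpha=\zeta^l+\sum_{k<l}\gamma_kM^{l,k}_\alpha S^k_\alpha\zeta^k,\qquad
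\cD\sigma^{(j)}(z^l_\alpha)=\sigma^{(j+1)}(z^l_\alpha)\circ\cD z^l_\alpha .
\]
This settles the vectors $\sigma^{(j)}(z^l_\alpha)$ and shows that $\cD S^l_\alpha$ is admissible. Identity~\eqref{eq:dM}, with $\cD$ in place of $\Delta$ and the tildes removed, now shows that $\cD P$ is admissible for every propagator $P$. The Leibniz rule and induction on $q$ finish the proof.
\end{proof}

\subsection{A Priori $\ell^2$ Bounds}

Let $\Omega_j$ be the convex set of parameters for which $\|a\|$, all $\|W^1x_\alpha\|$, and all $\|W^l\|$ with $l\ge2$ are at most $j\sqrt m$. Every point within distance $\sqrt m$ of $\Omega_3$ lies in $\Omega_4$. Put $B(\theta)=1+\max_{l,\alpha}\|b^l_\alpha\|_\infty$.

\begin{lem}\label{lem:det}
The following hold for $\theta,\tilde\theta\in\Omega_4$.
\begin{itemize}
\item[(i)] $\|J^{l,k}\|,\|M^{l,k}\|,\|\nabla f\|\lesssim1$; \ $\|h^l\|,\|z^l\|,\|b^l\|\lesssim\sqrt m$; \ $\|\Delta h^l\|,\|\Delta z^l\|\lesssim\rho$.
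\item[(ii)] $\|\Delta\nabla f\|\lesssim B(\theta)\rho/\sqrt m$.
\item[(iii)] For a propagator $P$ and $v\in\R^m$, with $Q$ ranging over the shorter propagators and $e_i$ over the coordinate vectors,
\begin{align}
\|(\Delta P)v\|&\lesssim\rho\Big(\|v\|/\sqrt m+\max_Q\|Qv\|_\infty\Big),\label{eq:P2}\\
\|(\Delta P)v\|_\infty&\lesssim\rho\Big(\|v\|/\sqrt m+\max_{Q,i}\|\tilde Qe_i\|_4\,\max_Q\|Qv\|_4\Big).\label{eq:Pinf}
\end{align}
An empty maximum is zero.
\end{itemize}
\end{lem}

\begin{proof}
Since $\sum_l\gamma_l\lesssim1$, a recursion $u_l\le(1+C\gamma_l)u_{l-1}+C\gamma_lA$ implies $u_l\lesssim u_1+A$.

(i) We have $\|E^l\|\le1+C\gamma_l$, which bounds $J$, $M$ and $b$. The recursion applies to $\|h^l\|$ with $A=\sqrt m$. It applies to $\|\Delta h^l\|$ with $A=\rho$, because $\|\Delta z^1\|\le\rho$ and $\Delta z^l=\tilde U^l\Delta h^{l-1}+(\Delta U^l)h^{l-1}$. The bounds on $z^l$, $\Delta z^l$ and, by~\eqref{eq:grad}, $\nabla f$ follow. Note that the diagonal of $\Delta S^l$ has Euclidean norm $O(\rho)$.

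(ii) We have $\|(\Delta S^l)b^l\|\lesssim B(\theta)\rho$ and
\[
\Delta b^{l-1}=(\tilde E^l)^\T\Delta b^l+\gamma_l\big[(\tilde U^l)^\T(\Delta S^l)b^l+(\Delta U^l)^\T S^lb^l\big].
\]
Running the recursion downwards from $\|\Delta b^L\|\le\rho$ gives $\|\Delta b^l\|\lesssim B(\theta)\rho$. The same bound then holds for $\Delta(S^lb^l)$. Insert it in~\eqref{eq:grad}.

(iii) By~\eqref{eq:dM}, $\Delta P$ equals $\sum_j\gamma_j\tilde Q'_j(\Delta S^j)Q_j$ plus a matrix of norm $O(\rho/\sqrt m)$, where $Q_j,Q'_j$ are shorter propagators. If $P$ is a transpose, exchange $\theta$ and $\tilde\theta$ in~\eqref{eq:dM} before transposing. This gives~\eqref{eq:P2}. For~\eqref{eq:Pinf}, apply H\"older's inequality with exponents $4,2,4$ to a row of $\tilde Q'_j$, the diagonal of $\Delta S^j$, and $Q_jv$.
\end{proof}

Let $\cE_s$ be the set of $\theta\in\Omega_3$ such that $R(\theta)\le s^2$ and every entry of every propagator is at most $s/\sqrt m$ in absolute value.

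\begin{lem}\label{lem:init}
For $\kappa\le s\le\sqrt m$, we have $\Prob(\theta_0\notin\cE_s)\le e^{-cs^2}$.
\end{lem}

\begin{proof}
First, $\Prob(\theta_0\notin\Omega_3)\le(n+L)e^{-m/2}$. Condition on $W^1,\dots,W^{l-1}$, and suppose that they obey the bounds defining $\Omega_3$. Each entry of $M^{l,k}=W^lJ^{l-1,k}/\sqrt m$ is then a centered Gaussian with variance $O(1/m)$. In the same way, given all the $W^l$, each $f_\alpha$ is a centered Gaussian with variance $O(1)$. Finally, $\max_\alpha|f_\alpha|\le s$ implies $R\le s^2$. Use the Gaussian tail bound and a union bound.
\end{proof}

\subsection{A Priori $\ell^\infty$ Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
It is likely that $\theta_0\in\cE_\kappa$. On this event, by~\eqref{eq:energy}, the point $\theta=\theta_t$ and all the points $\tilde\theta$ in~\eqref{eq:good} lie within $2m^{1/4}$ of $\theta_0$, hence in $\Omega_4$. Applying~\eqref{eq:P2} to the pair $\theta_0,\tilde\theta$ gives, for every propagator $Q$,
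\begin{equation}\label{eq:l4}
\|\tilde Qe_i\|_4\le\|Q(\theta_0)e_i\|_4+\|(\tilde Q-Q(\theta_0))e_i\|\lesssim\kappa m^{-1/4}.
\end{equation}

We use induction on $q$. The vectors $\one$, $a$ and $\sigma^{(j)}(z^l_\alpha)$ satisfy $\|v\|\lesssim\sqrt m$ and $\|\Delta v\|\lesssim\rho$. Lemma~\ref{lem:sym} with $\Lambda=C\kappa$ gives~\eqref{eq:good} for them, with $p=2$. After increasing $p$, property~\eqref{eq:good} passes to $\Pi v$ and to the allowed linear combinations. It passes to products because $\Delta(u\circ v)=u\circ\Delta v+v\circ\Delta u+\Delta u\circ\Delta v$.

It remains to treat $Pv$, where~\eqref{eq:good} is likely for $v$ with exponent $p$. We show by induction on the length of $P$ that
\begin{equation}\label{eq:claim}
\Prob\big(\|Pv\|_\infty>\kappa^{p+5}\big)\le4me^{-\kappa^2/16}.
\end{equation}
There are at most $nL^2$ propagators. So with probability at least $\frac34$ we have $\theta_0\in\cE_\kappa$, property~\eqref{eq:good} for $v$, and $\|Qv\|_\infty\le\kappa^{p+5}$ for all shorter $Q$. On this event $\|Pv\|\lesssim\kappa^p\sqrt m$, and
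\[
\|Qv\|_4\le\|Qv\|^{1/2}\|Qv\|_\infty^{1/2}\lesssim m^{1/4}\kappa^{p+5/2}.
\]
For $\rho\le\kappa$, the identity $\Delta(Pv)=\tilde P\Delta v+(\Delta P)v$, with~\eqref{eq:Pinf} and~\eqref{eq:l4}, yields
\[
\|\Delta(Pv)\|_\infty\lesssim(2\kappa)^p+\kappa\big(\kappa^p+\kappa^{p+7/2}\big)\lesssim\kappa^{p+9/2}.
\]
Lemma~\ref{lem:sym} applies with $\Lambda=C\kappa^{p+9/2}$. Since $3\Lambda\le\kappa^{p+5}$ for large $m$, this proves~\eqref{eq:claim}. Neither the bound nor the failure probability grows with the length.

Finally, by~\eqref{eq:P2} and~\eqref{eq:claim}, it is likely that $\|\Delta(Pv)\|\lesssim(\kappa+\rho)^p+\rho\kappa^{p+5}$ for all $\rho\le m^{1/4}$. Thus~\eqref{eq:good} is likely for $Pv$ with exponent $p+7$.
\end{proof}

\subsection{Concentration along the Flow}

The next lemma asks for a bound on $B$ along only one of two trajectories.

\begin{lem}\label{lem:stab}
Let $B_*\ge\kappa$ and $\tau\le c\sqrt m/B_*^2$, with $c$ small. Suppose that a trajectory starts in $\cE_\kappa$ and satisfies $B(\theta_t)\le B_*$ on $[0,\tau]$. Then every trajectory with $\|\tilde\theta_0-\theta_0\|\le m^{1/4}$ satisfies $\|\tilde\theta_t-\theta_t\|\le2\|\tilde\theta_0-\theta_0\|$ on $[0,\tau]$.
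\end{lem}

\begin{proof}
By~\eqref{eq:energy}, $\|\theta_t-\theta_0\|\le m^{1/4}$. So as long as $\rho=\|\tilde\theta_t-\theta_t\|\le2m^{1/4}$, the segment from $\theta_t$ to $\tilde\theta_t$ lies in $\Omega_4$. Put $\eta=B_*\rho^2/\sqrt m$. By Lemma~\ref{lem:det}(ii), $\ip{\nabla f_\alpha}{\Delta\theta}$ varies by $O(\eta)$ along the segment. Its mean there is $\Delta f_\alpha$, so it equals $\Delta f_\alpha+O(\eta)$ at both ends. With $\xi_\alpha=f_\alpha(\theta_t)-y_\alpha$, we obtain
\begin{align*}
\tfrac12\partial_t\rho^2&=-\frac1n\sum_\alpha\Big[(\xi_\alpha+\Delta f_\alpha)\big(\Delta f_\alpha+O(\eta)\big)-\xi_\alpha\big(\Delta f_\alpha+O(\eta)\big)\Big]\\
&\le\frac1n\sum_\alpha\Big[-(\Delta f_\alpha)^2+C\eta\big(|\xi_\alpha|+|\Delta f_\alpha|\big)\Big]
\lesssim\kappa\eta+\eta^2\lesssim\frac{B_*^2}{\sqrt m}\,\rho^2 .
\end{align*}
For small $c$, Gronwall's inequality shows that $\rho$ grows by a factor of at most $\frac32$. In particular it does not reach $2m^{1/4}$ on $[0,\tau]$.
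\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $p$ be the exponent that Proposition~\ref{prop:bounds} gives for the vectors $b^l_\alpha$, and set $C'=2p+1$. By~\eqref{eq:iso}, $\theta_0$ is concentrated. Suppose that $\theta_0,\theta_1,\dots,\theta_k$ are concentrated, and let $k<t\le\min(k+1,T)$.

Let $G$ be the set of initial points in $\cE_\kappa$ whose trajectory satisfies~\eqref{eq:good} for all $b^l_\alpha$ at the times $0,1,\dots,k$. By Proposition~\ref{prop:bounds} and a union bound, $\Prob(\theta_0\in G)\ge\frac34$. By~\eqref{eq:energy}, such a trajectory moves by at most $\kappa$ in unit time. Hence it satisfies $B\le B_*:=1+\kappa^p+(2\kappa)^p$ on $[0,t]$. Since $T\le c\sqrt m/B_*^2$ for large $m$, Lemma~\ref{lem:stab} applies to it.

Now let $\Prob(\theta_t\in A)\ge\frac12$, and let $A_0$ be the set of points of $G$ that the flow carries into $A$ at time $t$. Then $\Prob(\theta_0\in A_0)\ge\frac14$. For $\rho\le m^{1/4}$, Lemma~\ref{lem:stab} and~\eqref{eq:iso} give
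\[
\Prob\big(\dist(\theta_t,A)\ge\rho\big)\le\Prob\big(\dist(\theta_0,A_0)\ge\rho/2\big)\le4e^{-\rho^2/16}.\qedhere
\]
\end{proof}

\section{Least Eigenvalue of Gram Matrices}\label{app:eig}

\begin{prop}\label{prop:eig}
Under Assumptions~\ref{as:basic} and~\ref{as:nondeg}, we have $\lambda_{\min}(K^l)>\lambda_0>0$ for $2\le l\le L+1$. The entries of $K^l$ and $\mu^l$ are $O(1)$.
\end{prop}

\begin{proof}
Suppose that $\Cov Y^1$ has a null vector $(c_\alpha)$. Then $\sum_\alpha c_\alpha\sigma(\ip w{x_\alpha})$ is constant in $w\in\R^d$. Fix $\alpha$. For each $\beta\ne\alpha$, differentiate in a direction orthogonal to $x_\beta$ but not to $x_\alpha$. Then differentiate once in the direction $x_\alpha$. The result is $c_\alpha\sigma^{(n)}\equiv0$, so $c_\alpha=0$. Hence $\lambda_0>0$.

By~\eqref{eq:gram}, $K^l=\mu^l(\mu^l)^\T+\sum_{k\le l}\Cov Y^k$. In particular $K^1\succ0$, so $u^2$ has full support. Since $\sigma$ is not constant, $\Cov Y^2\succ0$, which gives the strict inequality. The same identity gives $(\mu^l_\alpha)^2\le K^l_{\alpha\alpha}$. Then~\eqref{eq:gram} yields $K^l_{\alpha\alpha}\le(1+C\gamma_l)K^{l-1}_{\alpha\alpha}+C\gamma_l$, and the entries are bounded.
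\end{proof}

\section{Random Initialization of Gram Matrices}\label{app:init}

\begin{prop}\label{prop:gram}
For $\kappa\le s\le\sqrt m$, we have $\|\cG^{(2)}_0-K^L\|_\infty\lesssim s/\sqrt m$ except with probability $e^{-cs^2}$.
\end{prop}

\begin{proof}
We use two bounds for independent centered variables $X_1,\dots,X_m$~\cite[Theorems 2.6.3 and 2.8.1]{Ve}. If their sub-Gaussian norms are $O(1)$, then $|\sum w_iX_i|\lesssim s\|w\|$ for a fixed $w$. If their sub-exponential norms are $O(1)$, then $|\sum X_i|\lesssim s\sqrt m$. Each fails with probability at most $2e^{-s^2}$.

At $\theta_0$, put $\hat K^l_{\alpha\beta}=\av(h^l_\alpha\circ h^l_\beta)$ and $\hat\mu^l_\alpha=\av(h^l_\alpha)$. Let $\omega_l$ be the largest absolute entry of $\hat K^l-K^l$ and $\hat\mu^l-\mu^l$. The two bounds give $\omega_1\lesssim s/\sqrt m$.

For $l\ge2$, condition on the earlier layers and suppose that they obey the bounds defining $\Omega_3$. The $m$ vectors $(z^l_{\alpha,i})_{\alpha\le n}$ are independent with law $\cN(0,\hat K^{l-1})$. Expand $h^l=h^{l-1}+\gamma_l\sigma(z^l)$. The conditional mean of $(\hat\mu^l,\hat K^l)$ is the recursion~\eqref{eq:gram} applied to $(\hat\mu^{l-1},\hat K^{l-1})$. Each entry deviates from it by $O(\gamma_ls/\sqrt m)$: use the first bound for the terms linear in $\sigma$, where $\|h^{l-1}\|\lesssim\sqrt m$, and the second for the quadratic term.

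Let $F(u)$ be $\sigma(u_\alpha)$ or $\sigma(u_\alpha)\sigma(u_\beta)$. For $u\sim\cN(0,(1-\tau)K+\tau\hat K)$, Gaussian integration by parts gives
\[
\partial_\tau\E F(u)=\tfrac12\sum_{i,j}(\hat K-K)_{ij}\,\E\,\partial_i\partial_jF(u).
\]
At most four terms are nonzero, and the second derivatives grow at most linearly. So $\E F$ is Lipschitz in the entries of the covariance when these are bounded. It follows that $\omega_l\le(1+C\gamma_l)\omega_{l-1}+C\gamma_ls/\sqrt m$. After a union bound over layers and entries, $\omega_L\lesssim s/\sqrt m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow} and Corollary~\ref{cor:conv}}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Condition on the initial matrices $W^l$, and suppose that they obey the bounds defining $\Omega_3$. An entry of $\cG^{(2)}$ does not depend on $a$, and its gradient is $O(m^{-1/2})$ by Lemma~\ref{lem:det}(i). By~\eqref{eq:grad}, $\nabla_Wf_\beta$ is linear in $a$, with norm $O(\|a\|/\sqrt m)$. Hence each entry of $\cG^{(3)}_0$ has the form $\ip aw$, where $w$ depends only on the $W^l$ and $\|w\|\lesssim1/m$.

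Except with probability $e^{-cs^2}$, we therefore have $\|\cG^{(3)}_0\|_\infty\le s/m$ and $R(\theta_0)\le s^2$. The chain rule gives $\|\partial_t\cG^{(r)}_t\|_\infty\le\sqrt{2R(\theta_0)}\,\|\cG^{(r+1)}_t\|_\infty$. Theorem~\ref{thm:nth} with $r=4$ now yields, for $t\le T$,
\[
\|\cG^{(3)}_t\|_\infty\lesssim\frac{s(1+t\kappa^C)}m,\qquad\|\partial_t\cG^{(2)}_t\|_\infty\lesssim\frac{s^2(1+t\kappa^C)}m.\qedhere
\]
\end{proof}

\begin{rmk}\label{rmk:sharp}
The dependence on $s$ is sharp at $t=0$. Fix $L$, and take $n=1$, $y_1=0$ and $\sigma(u)=1+\frac12\sin u$, which satisfy the assumptions of~\cite{LLY}. Constants in this remark may depend on $L$. The entries of each $h^l$, $l\ge1$, lie between positive constants. With $x=h^L/\sqrt m$ and $w$ as above, $\partial_t\cG^{(2)}=-\ip aw\ip ax$. Since $\nabla_W\cG^{(2)}$ equals $2\nabla_Wf$ evaluated at $a=x$,
\[
\ip xw=\tfrac12\|\nabla\cG^{(2)}\|^2\ge\frac{2\gamma_L^2}{m^3}\|S^Lh^L\|^2\|h^{L-1}\|^2 .
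\]
The coordinates of $z^L$ are conditionally i.i.d.\ centered Gaussians, so $\E\cos^2z^L_i\ge\frac12$. Hence $\ip xw\gtrsim1/m$ with probability at least $\frac12$. Write $a=gx/\|x\|+a^\perp$ with $a^\perp\perp x$. If also $g\ge s$ and $\ip{a^\perp}w\ge0$, then $|\partial_t\cG^{(2)}|\gtrsim s^2/m$. For $s\ge1$ this has probability at least $e^{-Cs^2}$. So no bound $(\ln m)^C/m$ holds with probability $1-\exp(-m^\varepsilon)$.
\end{rmk}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
The first assertion is Proposition~\ref{prop:eig}, which also gives $\lambda_*\lesssim1$. Let $X_t$ be the $m\times n$ matrix with columns $h^L_\alpha(\theta_t)/\sqrt m$, so that $\cG^{(2)}_t=X_t^\T X_t$. For a small constant $c_1$, put
\[
s=c_1\lambda_*\sqrt m/n,\qquad\rho_*=2c_1\sqrt{\lambda_*m/n}.
\]
Then $s,\rho_*\le\sqrt m$, and $s\ge\kappa$ by the hypothesis on $m$. By Lemma~\ref{lem:init} and Proposition~\ref{prop:gram}, except with probability $e^{-cs^2}$,
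\[
\theta_0\in\Omega_3,\qquad R(\theta_0)\le s^2,\qquad\|\cG^{(2)}_0-K^L\|\le Cns/\sqrt m\le\lambda_*/10 .
\]
As long as $\|\theta_t-\theta_0\|\le\rho_*$, Lemma~\ref{lem:det}(i) gives $\|X_t-X_0\|\le C\rho_*\sqrt{n/m}\le\sqrt{\lambda_*}/20$. The least singular value of $X_t$ is then at least $(\sqrt{0.9}-0.05)\sqrt{\lambda_*}$, so
\[
\cK^{(2)}_t\succeq\cG^{(2)}_t\succeq\tfrac34\lambda_*I,\qquad\|\nabla R\|^2\ge\nu R\quad\text{with }\nu=\frac{3\lambda_*}{2n}.
\]
Consequently $\partial_tR\le-\nu R$. If $R$ vanishes the flow is stationary, and otherwise $-2\partial_t\sqrt R=\|\nabla R\|^2/\sqrt R\ge\sqrt\nu\,\|\partial_t\theta_t\|$. Integrating,
\[
\|\theta_t-\theta_0\|\le2s/\sqrt\nu=\sqrt{2/3}\,\rho_* .
\]
So the distance never reaches $\rho_*$, and both bounds hold for all $t\ge0$. Finally, if $m=\Omega((n/\lambda_0)^{2+\delta})$, then $m\lambda_*^2/n^2\gtrsim m^{\delta/(2+\delta)}$. This gives both the width hypothesis and high probability.
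\end{proof}

\end{document}
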